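# The Sign Condition in the Control of the Kirchhoff Equation: A Sharp Threshold and the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for the stationary Kirchhoff equation $-(u+b\|\nabla y\|^2)\Delta y=f$, with a fixed bounded load $f$ and a fixed, uniformly positive Lipschitz coefficient $b$. The control $u$ ranges over all bounded, uniformly positive functions. The optimal control theory of Hashemi, Herzog and Surowiec assumes that $f$ is positive, and we determine how far this can be relaxed. Let $\alpha$ be the angle in $H^{-1}$ between the nonnegative functions carried by $\{f>0\}$ and those carried by $\{f<0\}$. Every control has a unique state if and only if $\alpha\ge\pi/6$. The number of states is bounded over all controls if and only if $\alpha>0$, and its maximum has the exact order $\sqrt{\alpha^{-1}\log(1/\alpha)}$ as $\alpha\searrow0$. Differentiability of the control-to-state map, existence of optimal controls and first-order conditions extend to all loads with $\alpha\ge\pi/6$. For every other load, there are control bounds under which the state cannot be selected continuously.

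**Keywords.** Kirchhoff equation, nonlocal equation, control in the coefficient, sign-changing load, multiplicity, Stieltjes functions

**AMS subject classifications.** 35J62, 35A02, 49K20, 41A20

## 1 Introduction

This paper concerns the nonlocal boundary value problem

$$
-\bigl(u+b\,\|\nabla y\|_{L^2(\Omega)}^2\bigr)\Delta y=f\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

It describes the equilibria of an inhomogeneous string or membrane under a load $f$. The coefficients $u$ and $b$ are positive, and $u$ is regarded as a control. Precise hypotheses are stated in Section 2.

Optimal control of (1.1) was considered by Delgado, Figueiredo, Gayte, Morales-Rodrigo (2017) and by Hashemi, Herzog, Surowiec (2021). The latter authors assume $f\ge f_0>0$. They show that the control-to-state map is continuous and differentiable, and they build their optimality conditions and their Newton method on this map. We ask for which loads such a map is available.

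Figueiredo, Morales-Rodrigo, Santos Júnior, Suárez (2014) proved that (1.1) is solvable for every bounded load, and uniquely so for loads of one sign. Redwan, Santos Júnior, Suárez (2017) obtained uniqueness for sign-changing loads under conditions on the derivatives of $u/b$.

The closest earlier work is Santos Júnior (2026). He constructs smooth data with exactly three solutions, and he characterizes by an eigenvalue condition the smooth *coefficients* that give uniqueness for *every load*. He also expresses the number of solutions through the turning points of a scalar curve, a formula which does not by itself estimate that number. Da Silva, Santos Júnior (2026) find infinitely many solutions when $u$ and $b$ vanish together on a set of positive measure. For positive coefficients, we know of no earlier example with more than three solutions.

In a control problem the load is given and the coefficient varies, with no pointwise bound on its derivatives. We therefore fix $f$ and $b$ and let $\nu$ be the supremum, over all bounded and uniformly positive controls, of the number of solutions of (1.1). It turns out that $\nu$ is governed by an angle $\alpha\in[0,\pi/2]$ which depends only on $\Omega$ and the sets $\{f>0\}$ and $\{f<0\}$; see Definition 2.2. We prove

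$$
\nu=1\iff\alpha\ge\frac\pi6,\qquad\qquad \nu<\infty\iff\alpha>0, \tag{1.2}
$$

and, as $\alpha\searrow0$,

$$
\Bigl(\frac12-o(1)\Bigr)\sqrt{\frac{\log(1/\alpha)}{\alpha}}\;\le\;\nu\;\le\;\bigl(12^{1/4}+o(1)\bigr)\sqrt{\frac{\log(1/\alpha)}{\alpha}}. \tag{1.3}
$$

Both inequalities hold for every load of angle $\alpha$, with error terms that depend on $\alpha$ alone. The lower bounds are realized by smooth controls.

For instance, let the load on $(-1,1)$ be positive to the left of an unloaded gap $(-d,d)$ and negative to its right. Then all controls have a unique state exactly when $d\ge7-4\sqrt3$. For the load $f(x)=x$, the number of states is unbounded.

In comparison with the works above, our contributions are the characterization of the admissible loads, the two-sided estimate (1.3), and the extension of the basic control theory to $\alpha\ge\pi/6$. Sharpness refers to the class of all positive controls. For prescribed control bounds the angle condition is sufficient but need not be necessary; see Remark 5.2. We do not determine the leading constant in (1.3).

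Section 2 proves uniqueness for $\alpha\ge\pi/6$. In Section 3 we construct controls with several states, and Section 4 supplies the matching upper bound. Section 5 draws the consequences for optimal control, and Section 6 computes the angle in two examples.

## 2 State Equation: Uniqueness of a Solution

We work under the following hypotheses throughout.

**Assumption 2.1.** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded $C^{1,1}$ domain, $f\in L^\infty(\Omega)\setminus\{0\}$, and $b\in W^{1,\infty}(\Omega)$ satisfies $b\ge b_0>0$.

The set of controls is $\mathcal U=\{u\in L^\infty(\Omega):\operatorname{ess\,inf}u>0\}$. A *state* for $u\in\mathcal U$ is a weak solution $y\in H_0^1(\Omega)$ of $-\Delta y=f/(u+b\|\nabla y\|^2)$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. We write $v^\pm=\max\{\pm v,0\}$ and

$$
\nu=\sup_{u\in\mathcal U}\#\{\text{states for }u\}.
$$

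Let $G$ be the inverse of $-\Delta$ with Dirichlet conditions, and let $\Gamma\ge0$ be its Green function. The inner product and norm of $H^{-1}(\Omega)$ are given on $L^2(\Omega)$ by

$$
\langle v,w\rangle=(v,Gw)=\iint\Gamma(x,x')\,v(x)\,w(x')\,dx\,dx',\qquad \|w\|_*=\|\nabla Gw\|.
$$

We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions, so that $|\langle v,w\rangle|\le\langle|v|,|w|\rangle$.

**Definition 2.2.** Let $\Omega_\pm=\{\pm f>0\}$, and let $\mathcal C_\pm$ be the cone of nonnegative functions in $L^2(\Omega)$ that vanish outside $\Omega_\pm$. The *angle of the load* is the largest $\alpha\in[0,\pi/2]$ such that

$$
\langle v_+,v_-\rangle\le\cos\alpha\,\|v_+\|_*\|v_-\|_*\qquad\text{for all }v_\pm\in\mathcal C_\pm .
$$

Loads of one sign have $\alpha=\pi/2$. Expanding the squares gives, for $v_\pm\in\mathcal C_\pm$,

$$
\|v_+-v_-\|_*\ge\sin\alpha\,\|v_+\|_*,\qquad \|v_+-v_-\|_*\ge\tan(\alpha/2)\,\|v_++v_-\|_*. \tag{2.1}
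$$

We use the scalar reduction of Figueiredo et al. (2014). For $u\in\mathcal U$ put

$$
c=\frac ub,\qquad w_s=\frac f{u+bs},\qquad h(s)=\langle w_s,w_s\rangle,\qquad g(s)=s-h(s).
$$

The states correspond bijectively to the positive zeros of $g$, through $y=Gw_s$ and $s=\|\nabla y\|^2$. The function $g$ is holomorphic in a neighborhood of $\mathbb C\setminus(-\infty,0)$. It satisfies $g(0)<0$ and $g(s)\to\infty$ as $s\to\infty$, so a state always exists. Moreover,

$$
g'(s)=1+2\Bigl\langle\frac{w_s}{c+s},w_s\Bigr\rangle. \tag{2.2}
$$

For loads of one sign, the last term is nonnegative by the maximum principle. We shall replace this argument by an estimate on each of the sets $\{y>0\}$ and $\{y<0\}$. The next lemma allows us to use the angle on those sets.

**Lemma 2.3.** Let $\alpha>0$ and $0\le\zeta\in H_0^1(\Omega)$. There is $\xi\in H^1_0(\Omega)$ with

$$
0\le\xi\le\zeta,\qquad \xi=\zeta\ \text{a.e. on }\Omega_+,\qquad \xi=0\ \text{a.e. on }\Omega_-,\qquad \sin\alpha\,\|\nabla\xi\|\le\|\nabla\zeta\|.
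$$

*Proof.* **Step (1):** For any $\psi\in H_0^1(\Omega)$, we show that

$$
A(\psi)=\{\xi\in L^2(\Omega):\xi\ge\psi\text{ on }\Omega_+,\ \xi\le0\text{ on }\Omega_-\}
$$

meets the ball $B=\{\xi\in H_0^1(\Omega):\sin\alpha\,\|\nabla\xi\|\le\|\nabla\psi\|\}$.

Both sets are convex. In $L^2(\Omega)$, the first is closed and the second is compact. If they were disjoint, some $w\in L^2(\Omega)$ would satisfy $\sup_B(w,\xi)<\inf_{A(\psi)}(w,\xi)$. Finiteness of the infimum forces $w=v_+-v_-$ with $v_\pm\in\mathcal C_\pm$, and the infimum then equals $(v_+,\psi)$. This contradicts (2.1), because

$$
\sup_B\,(w,\xi)=\frac{\|\nabla\psi\|\,\|w\|_*}{\sin\alpha}\ge\|\nabla\psi\|\,\|v_+\|_*\ge(v_+,\psi).
$$

**Step (2):** We truncate. Let $\xi_0$ be the unique minimizer of $\|\nabla\cdot\|$ on $A(\zeta)\cap H_0^1(\Omega)$. Since $\xi_0^+$ is a competitor, $\xi_0\ge0$. Put $\xi=\min\{\xi_0,\zeta\}$ and $\psi=\max\{\xi_0,\zeta\}$. Then $\xi$ has the first three properties.

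Since $A(\psi)\subset A(\zeta)$, Step (1) bounds $\sin\alpha\,\|\nabla\xi_0\|$ by both $\|\nabla\psi\|$ and $\|\nabla\zeta\|$. Hence

$$
\|\nabla\xi\|^2=\|\nabla\xi_0\|^2+\|\nabla\zeta\|^2-\|\nabla\psi\|^2\le\cos^2\alpha\,\|\nabla\xi_0\|^2+\|\nabla\zeta\|^2\le\frac{\|\nabla\zeta\|^2}{\sin^2\alpha}.\qquad\square
$$

**Proposition 2.4.** Let $w=v_+-v_-$ with $v_\pm\in\mathcal C_\pm$, and let $y=Gw$. Then

$$
\sin\alpha\int_\Omega|wy|\,dx\le\|\nabla y\|^2 .
$$

*Proof.* We may assume $\alpha>0$. Consider the closed subspace

$$
V=\{v\in H_0^1(\Omega):v=0\text{ a.e. on }\{y\le0\}\},
$$

and define $\zeta_\pm\in V$ by $(\nabla\zeta_\pm,\nabla v)=(v_\pm,v)$ for all $v\in V$. Testing with negative parts shows $\zeta_\pm\ge0$. The gradient of any $v\in V$ vanishes a.e. on $\{y\le0\}$, so $(\nabla y^+,\nabla v)=(w,v)$. As $y^+\in V$, it follows that $y^+=\zeta_+-\zeta_-$.

Write $X=\|\nabla\zeta_+\|$ and $Y=\|\nabla\zeta_-\|$, and take $\xi$ from Lemma 2.3 for $\zeta=\zeta_+$. The bounds $0\le\xi\le\zeta_+$ imply $\xi\in V$. For every $t\in\mathbb R$,

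$$
X^2=(v_+,\zeta_+)=(v_+-tv_-,\xi)=(\nabla(\zeta_+-t\zeta_-),\nabla\xi)\le\|\nabla(\zeta_+-t\zeta_-)\|\frac X{\sin\alpha}.
$$

Minimization over $t$ yields $(\nabla\zeta_+,\nabla\zeta_-)\le XY\cos\alpha$. Since $(1-\sin\alpha)X^2+(1+\sin\alpha)Y^2\ge2XY\cos\alpha$, we obtain

$$
\|\nabla y^+\|^2\ge X^2+Y^2-2XY\cos\alpha\ge(X^2-Y^2)\sin\alpha .
$$

Here $X^2-Y^2=(v_++v_-,\zeta_+-\zeta_-)=\int_\Omega|w|\,y^+dx$. The load $-f$ has the same angle, so the same estimate holds for $y^-$. Adding the two estimates proves the claim. $\square$

**Theorem 2.5.** If $\alpha\ge\pi/6$, then every $u\in\mathcal U$ has exactly one state $y$, and $g'(\|\nabla y\|^2)>0$.

*Proof.* Let $s>0$ be a zero of $g$ and $y=Gw_s$, so that $(w_s,y)=\|\nabla y\|^2=s$. Since $c$ is bounded and uniformly positive,

$$
\kappa=\Bigl\|\frac{s-c}{s+c}\Bigr\|_{L^\infty(\Omega)}<1.
$$

By (2.2) and Proposition 2.4,

$$
s\,g'(s)=\int_\Omega\frac{c+3s}{c+s}\,w_sy\,dx=2s+\int_\Omega\frac{s-c}{s+c}\,w_sy\,dx\ge\Bigl(2-\frac\kappa{\sin\alpha}\Bigr)s>0 .
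$$

Thus $g'$ is positive at every positive zero of $g$, and there can be only one such zero. $\square$

The weight $(c+3s)/(c+s)$ also appears in Santos Júnior (2026, Lemma 3.1), where it is differentiated in $x$. We have used only that it lies between $1$ and $3$.

## 3 Controls with Several States

This section contains the lower bounds. In Section 3.1 we show that oscillating controls reproduce a large family of scalar functions $g$ while the load stays fixed. Sections 3.2 and 3.3 select members of this family.

### 3.1 Realization of Stieltjes Functions

Let $\mathcal M$ be the closure, under locally uniform convergence on $(0,\infty)$, of the finite sums $\sigma\mapsto\sum_jm_j/(c_j+\sigma)$ with $m_j\ge0$ and $c_j>0$. Its elements are known as Stieltjes functions. This convex cone contains $1$ and $1/\sigma$. By Riemann sums, it also contains $\int_{\mathbb R}k(x)(\sigma+x^2)^{-1}dx$ for every bounded continuous $k\ge0$.

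We call $e_\pm\in\mathcal C_\pm$ a *test pair of angle $\beta$* if

$$
\|e_\pm\|_*=1,\qquad\langle e_+,e_-\rangle=\cos\beta,\qquad e_\pm\le C|f|\ \text{ for some }C.
$$

Here $\beta\in(0,\pi/2]$, since $e_+\ne e_-$. Any $v\in\mathcal C_\pm$ is the $L^2$-limit of $\min\{v,k|f|\}$ as $k\to\infty$. Hence, if $\alpha<\pi/2$, there are test pairs with $\beta$ arbitrarily close to $\alpha$.

**Lemma 3.1.** Let $e_\pm$ be a test pair of angle $\beta$, let $\phi_\pm\in\mathcal M$, let $I\subset(0,\infty)$ be compact, and let $\varepsilon>0$. There are $\tau>0$ and $u\in\mathcal U\cap C^\infty(\overline\Omega)$ with

$$
\bigl\|\tau^{-1/2}w_{\tau\sigma}^\pm-\phi_\pm(\sigma)e_\pm\bigr\|_*<\varepsilon\qquad\text{for all }\sigma\in I. \tag{3.1}
$$

In particular, $\tau^{-1}g(\tau\sigma)$ can be made arbitrarily close, uniformly on $I$, to

$$
\hat g(\sigma)=\sigma-\phi_+(\sigma)^2+2\cos\beta\,\phi_+(\sigma)\phi_-(\sigma)-\phi_-(\sigma)^2. \tag{3.2}
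$$

*Proof.* It suffices to treat $\phi_\pm=\sum_{j=1}^Jm_j^\pm/(c_j+\sigma)$. Define

$$
\theta_j=\tau^{3/2}\,b\,\frac{m_j^+e_++m_j^-e_-}{|f|}\quad\text{on }\{f\ne0\},\qquad\theta_j=0\quad\text{elsewhere}.
$$

Fix $\tau$ so small that $\theta_0=1-\sum_{j\ge1}\theta_j\ge0$, and let $c_0>0$ be a further parameter.

There are measurable partitions $\Omega=E_0^k\cup\dots\cup E_J^k$ with $\chi_{E_j^k}\to\theta_j$ weakly-$*$ in $L^\infty(\Omega)$. To obtain them, intersect $\Omega$ with a cubic grid of width $1/k$ and split each cell $Q$ into pieces of measures $\int_Q\theta_j\,dx$. For the control $u_k=\tau b\sum_{j=0}^Jc_j\chi_{E_j^k}$ we have

$$
\tau^{-1/2}w^\pm_{\tau\sigma}=\frac{f^\pm}{\tau^{3/2}b}\sum_{j=0}^J\frac{\chi_{E_j^k}}{c_j+\sigma}\;\longrightarrow\;\phi_\pm(\sigma)e_\pm+\frac{f^\pm\theta_0}{\tau^{3/2}b\,(c_0+\sigma)} .
$$

The embedding $L^2(\Omega)\subset H^{-1}(\Omega)$ is compact and the sum is finite. Therefore the convergence holds in $\|\cdot\|_*$, uniformly on $I$. Choosing first $c_0$ and then $k$ large gives (3.1) for $u_k$.

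Finally, extend $u_k$ by a positive constant and mollify it. On positive functions, the map $u\mapsto f^\pm/(u+b\tau\sigma)$ is Lipschitz in $L^2(\Omega)$, uniformly for $\sigma\in I$. So (3.1) persists. $\square$

### 3.2 Three States Below the Threshold

**Theorem 3.2.** Let $\alpha<\pi/6$. There are $u\in\mathcal U\cap C^\infty(\overline\Omega)$ and $0<s_1<s_2$ such that

$$
g>0\ \text{ on }[s_1,\infty),\qquad g(s_1)>g(s_2). \tag{3.3}
$$

Moreover, some control in $\mathcal U\cap C^\infty(\overline\Omega)$ has at least three states.

*Proof.* Choose a test pair with $\beta<\pi/6$, and take $\phi_+=\sqrt3$ and $\phi_-=1/\sigma$. Then

$$
\hat g(\sigma)=\frac{(\sigma-1)^3}{\sigma^2}+\frac\delta\sigma,\qquad\delta=2\sqrt3\cos\beta-3>0 .
$$

This function is positive on $[1,5]$. Since $\hat g'(1)=-\delta$, we have $\hat g(\sigma_2)<\hat g(1)$ for some $\sigma_2\in(1,5)$.

Apply Lemma 3.1 with $I=[1,5]$ and small $\varepsilon$, and put $s_1=\tau$, $s_2=\tau\sigma_2$. Then $g(s_1)>g(s_2)$, and $g>0$ on $[\tau,5\tau]$. For $s\ge\tau$, positivity of $\Gamma$ gives

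$$
h(s)\le\|w_\tau^+\|_*^2+\|w_\tau^-\|_*^2\le\tau\bigl((\sqrt3+\varepsilon)^2+(1+\varepsilon)^2\bigr)<5\tau .
$$

This proves (3.3).

For $t\ge0$, the scalar function belonging to the control $u+tb$ is

$$
g_t(s)=s-h(s+t)=g(s+t)-t. \tag{3.4}
$$

Choose $t$ with $g(s_2)<t<g(s_1)$, so that $0<t<s_1$. Then $g_t(s_1-t)>0>g_t(s_2-t)$, and these two inequalities survive a slight mollification of $u+tb$. The scalar function of any control is negative at $0$ and positive near infinity, so there are at least three zeros. $\square$

### 3.3 Many States for Small Angles

If $\beta$ were zero, $\hat g$ would vanish wherever $\phi_+-\phi_-=\sqrt\sigma$. This suggests using the classical Padé approximant of the square root, which is the confluent form of the approximants of Newman (1964). For $\beta>0$ the branch point moves into the positive axis, and we compensate for this by a polynomial correction.

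**Proposition 3.3.** Let $n\ge3$ be odd, and let $R\in(0,1)$ satisfy

$$
\frac R2\Bigl(\frac{1+R}{1-R}\Bigr)^n<1,\qquad\alpha<\arctan\frac{R^2}{1+nR}. \tag{3.5}
$$

Then some control in $\mathcal U\cap C^\infty(\overline\Omega)$ has at least $n$ states.

*Proof.* Choose a test pair with $t=\tan\beta<R^2/(1+nR)$. We use the variables

$$
\sigma=z^2,\qquad z=\frac{1-\omega}{1+\omega},
$$

so that $\operatorname{Re}z>0$ corresponds to $|\omega|<1$, and $\sigma=1$ to $\omega=0$.

**Step (1):** We introduce the Padé approximant. With $\vartheta_k=k\pi/n$, let

$$
r_n(\sigma)=z\,\frac{1+\omega^n}{1-\omega^n}=\frac zn\sum_{k=0}^{n-1}\frac{1-\omega^2}{1-2\omega\cos2\vartheta_k+\omega^2}=\frac1n\sum_{k=0}^{n-1}\frac\sigma{\sigma\cos^2\vartheta_k+\sin^2\vartheta_k}.
$$

The middle equality follows by averaging the Poisson kernel over the $n$-th roots of unity. The first expression shows that $r_n=z+O(\omega^n)$ as $\omega\to0$. Since $n$ is odd, it also shows $r_n(\infty)=n$, and no $\cos\vartheta_k$ vanishes. Consequently,

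$$
n-r_n(\sigma)=\frac1n\sum_{k=1}^{n-1}\frac{\tan^2\vartheta_k}{\cos^2\vartheta_k\,(\sigma+\tan^2\vartheta_k)}\in\mathcal M .
$$

**Step (2):** We show that $(1+P(\omega))/z\in\mathcal M$ for every real polynomial $P$ with $|P|\le1$ on the unit disk.

The function $k(z)=1+P(\omega)$ is bounded and holomorphic on the closed right half-plane, and $\operatorname{Re}k\ge0$. For $z>0$, Poisson's formula gives

$$
\frac{k(z)}z=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}k(ix)}{\sigma+x^2}\,dx,
$$

which belongs to $\mathcal M$.

**Step (3):** We construct the correction. Put $\varrho=(1-R)/(1+R)$. On the disk $|\omega|\le\varrho$ we have $|z|\ge R$, so $\chi=t(nz+1)/z^2$ satisfies

$$
|z\chi|\le t(n+1/R)<R,\qquad|\chi|<1 .
$$

Hence $E(\omega)=z^2\bigl(1-\sqrt{1-\chi^2}\bigr)$ is holomorphic on this disk and real for real $\omega$. It satisfies

$$
|E|\le|z\chi|^2\le R^2,\qquad(z^2-E)^2=z^4-t^2(nz+1)^2. \tag{3.6}
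$$

Let $P_0$ be its Taylor polynomial of degree $n-1$ at $\omega=0$. By Cauchy's estimates and (3.5),

$$
\max_{|\omega|\le1}|P_0|\le R^2\sum_{k=0}^{n-1}\varrho^{-k}\le\frac R2\,\varrho^{-n}<1 .
$$

**Step (4):** We produce the sign changes. Let $\Pi$ be the polynomial of degree $n-1$ with $\Pi(j)=(-1)^j$ for $j=1,\dots,n$, and set

$$
P(\omega)=P_0(\omega)+\delta^{\,n-1/2}\,\Pi(\omega/\delta).
$$

The added term is $O(\delta^{1/2})$ on the unit disk, so $|P|\le1$ there for small $\delta>0$. By Steps (1) and (2), the functions

$$
\phi_+=\frac{n+1/z}{\cos\beta},\qquad\phi_-=n-r_n+\frac{1+P(\omega)}z
$$

belong to $\mathcal M$. We rewrite (3.2) as $\hat g=\sigma-\phi_+^2\sin^2\beta-(\phi_+\cos\beta-\phi_-)^2$ and use (3.6). This gives

$$
z^2\hat g=(z^2-E)^2-(zr_n-P)^2=(z^2-zr_n+P-E)\,(z^2+zr_n-P-E).
$$

Evaluate at $\omega=j\delta$ for $j=1,\dots,n$, and let $\delta\searrow0$. The first factor equals $(-1)^j\delta^{n-1/2}+O(\delta^n)$. The second tends to $2-2E(0)\ge2-2R^2>0$. For small $\delta$, therefore, $\hat g$ has strictly alternating signs at $n$ ordered points.

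By Lemma 3.1, the same holds for the function $g$ of some smooth control. This gives $n-1$ zeros. Since $n$ is odd, the two outer signs agree, and $g(0)<0<g(\infty)$ supplies one more zero. $\square$

**Theorem 3.4.** If $\alpha=0$, then $\nu=\infty$. As $\alpha\searrow0$, the lower bound in (1.3) holds. Both statements remain true if only smooth controls are admitted.

*Proof.* Fix $\kappa\in(0,1/2)$ and take $R=\kappa\,n^{-1}\log n$. As $n\to\infty$,

$$
\frac R2\Bigl(\frac{1+R}{1-R}\Bigr)^n\sim\frac\kappa2\,n^{2\kappa-1}\log n\to0,\qquad\frac{R^2}{1+nR}\sim\frac{\kappa\log n}{n^2}.
$$

If $\alpha=0$, then (3.5) holds for all large odd $n$.

If $\alpha>0$ is small, let $n$ be the least odd integer above $\kappa\sqrt{\alpha^{-1}\log(1/\alpha)}$. Then $\kappa n^{-2}\log n\sim\alpha/(2\kappa)$ as $\alpha\searrow0$. Since $2\kappa<1$, condition (3.5) holds for all $\alpha$ below a number that depends only on $\kappa$. We conclude by letting $\kappa\nearrow1/2$. $\square$

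## 4 Upper Bound on the Number of States

In this section $u\in\mathcal U$ is arbitrary. We estimate both the sum of the norms of its states and the sum of their reciprocals. Put

$$
H(s)=\bigl\|\,|w_s|\,\bigr\|_*^2,\qquad s\ge0 .
$$

This function is positive, continuous and nonincreasing.

The first estimate does not involve the angle. Its proof uses the Chebyshev–Markov rational functions, for which see Borwein, Erdélyi (1995). We derive the properties that we need.

**Lemma 4.1.** Let $\gamma\ge0$, and let $s_1,\dots,s_n>\gamma$ be distinct zeros of $g$. Then

$$
\sum_{j=1}^n\sqrt{s_j-\gamma}\le\sqrt{3H(\gamma)} .
$$

In particular, the states $y_j$ for $u$ satisfy $\sum_j\|\nabla y_j\|\le\sqrt3\,\bigl\||f|/u\bigr\|_*$.

*Proof.* Put $z_j=\sqrt{s_j-\gamma}$, $Z=\sum_jz_j$ and $B(z)=\prod_j\frac{z+z_j}{z-z_j}$. The even rational function $\frac12(B(z)+B(-z))$ has simple poles at $\pm z_j$ and equals $1$ at infinity. It can therefore be written as $T(z^2)$, where

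$$
T(\mu)=1+\sum_j\frac{a_j}{\mu-z_j^2},\qquad a_j\in\mathbb R .
$$

**Step (1):** We expand at infinity. For large $z$,

$$
T(z^2)=\cosh\Bigl(2\sum_j\operatorname{artanh}\frac{z_j}z\Bigr)=1+\frac{2Z^2}{z^2}+\frac{\frac23Z^4+\frac43Z\sum_jz_j^3}{z^4}+O(z^{-6}).
$$

Thus $\sum_ja_j=2Z^2$ and $\sum_ja_jz_j^2\ge\frac23Z^4$. Since $h(s_j)=z_j^2+\gamma$, we get

$$
\sum_ja_jh(s_j)\ge\tfrac23Z^4. \tag{4.1}
$$

**Step (2):** We estimate $T$ on the negative axis. For $\mu>0$,

$$
T(-\mu)=\cos\vartheta(\mu),\qquad\vartheta(\mu)=2\sum_j\arctan\frac{z_j}{\sqrt\mu}.
$$

We have $|\vartheta|\le2Z\mu^{-1/2}$ and $|\vartheta'|\le Z\mu^{-3/2}$, hence $|T'(-\mu)|\le2Z^2\mu^{-2}$. Integration gives

$$
\Bigl|\sum_j\frac{a_j}{(\mu+z_j^2)(\mu'+z_j^2)}\Bigr|=\Bigl|\frac{T(-\mu')-T(-\mu)}{\mu'-\mu}\Bigr|\le\frac{2Z^2}{\mu\mu'} \tag{4.2}
$$

for distinct $\mu,\mu'>0$. The bound on the sum extends to $\mu=\mu'$ by continuity.

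**Step (3):** We apply (4.2) with $\mu=c(x)+\gamma$ and $\mu'=c(x')+\gamma$. Since $w_{s_j}(x)=w_\gamma(x)\,\mu/(\mu+z_j^2)$ and $\Gamma\ge0$,

$$
\sum_ja_jh(s_j)=\iint\Gamma(x,x')\,w_\gamma(x)w_\gamma(x')\sum_j\frac{a_j\,\mu\mu'}{(\mu+z_j^2)(\mu'+z_j^2)}\,dx\,dx'\le2Z^2H(\gamma).
$$

Together with (4.1), this yields $Z^2\le3H(\gamma)$. $\square$

**Theorem 4.2.** Let $\alpha>0$ and $K=\cot(\alpha/2)$. For every $\eta\in(0,1)$,

$$
\nu\le\Lambda+\Bigl(\sqrt{3(1+\eta)}\,K\Lambda\Bigr)^{1/2},\qquad\text{where }\Lambda=\frac{\log(3K^2\eta^{-7})}{2(1-\eta)} .
$$

In particular, $\nu<\infty$, and the upper bound in (1.3) holds.

*Proof.* Let $s_1,\dots,s_n$ be distinct positive zeros of $g$.

**Step (1):** We locate the zeros. There is a unique $\gamma>0$ with $H(\gamma)=(1+\eta)K^2\gamma$. By (2.1), $h\ge K^{-2}H$, and hence $h\ge(1+\eta)\gamma$ on $[0,\gamma]$. Therefore $x_j=\sqrt{s_j/\gamma}>1$ for all $j$. Lemma 4.1 gives

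$$
\sum_jx_j\le n+\sum_j\sqrt{x_j^2-1}\le n+\sqrt{3(1+\eta)}\,K. \tag{4.3}
$$

**Step (2):** We bound $\sum_j1/x_j$ by the classical Jensen–Blaschke argument. The function

$$
F(z)=\frac{h(\gamma z^2)}{\gamma z^2}-1
$$

is holomorphic for $\operatorname{Re}z>0$, vanishes at each $x_j$, and satisfies $F(1)\ge\eta$. For $\operatorname{Re}z\ge\eta$ and $a\ge0$,

$$
|z|\,|a+z^2|\ge|z|^2\operatorname{Re}\Bigl(z+\frac az\Bigr)=(|z|^2+a)\operatorname{Re}z\ge\eta^3(1+a).
$$

With $a=c(x)/\gamma$, this shows $|w_{\gamma z^2}/z|\le\eta^{-3}|w_\gamma|$. Since $K\ge1$, we obtain

$$
|F(z)|\le1+\eta^{-6}H(\gamma)/\gamma\le3K^2\eta^{-6}\qquad\text{for }\operatorname{Re}z\ge\eta .
$$

The factors $(z-x_j)/(z+x_j-2\eta)$ have modulus one on the boundary of this half-plane. We divide $F$ by their product and apply the maximum principle for bounded holomorphic functions. At $z=1$ this gives

$$
\eta\le3K^2\eta^{-6}\prod_j\frac{x_j-1}{x_j+1-2\eta}.
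$$

Moreover,

$$
\log\frac{x_j+1-2\eta}{x_j-1}=2\operatorname{artanh}\frac{1-\eta}{x_j-\eta}\ge\frac{2(1-\eta)}{x_j}.
$$

It follows that $\sum_j1/x_j\le\Lambda$.

**Step (3):** We combine the two sums. By (4.3) and the Cauchy–Schwarz inequality,

$$
n^2\le\sum_jx_j\,\sum_j\frac1{x_j}\le\Lambda\bigl(n+\sqrt{3(1+\eta)}\,K\bigr),
$$

which implies the stated bound. For fixed $\eta$ we have $K\sim2/\alpha$ and $\Lambda\sim\log(1/\alpha)/(1-\eta)$ as $\alpha\searrow0$. Letting $\eta\searrow0$ afterwards gives the constant $(2\sqrt3)^{1/2}=12^{1/4}$. $\square$

Theorems 2.5, 3.2, 3.4 and 4.2 together establish (1.2) and (1.3).

## 5 Consequences for the Optimal Control Problem

We return to the problem of Hashemi, Herzog, Surowiec (2021):

$$
\text{Minimize}\quad\int_\Omega\varphi(x,y)\,dx+\frac\lambda2\|u\|_{H^1(\Omega)}^2\quad\text{subject to (1.1) and }u\in U_{\rm ad}\cap H^1(\Omega). \tag{5.1}
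$$

Here $\lambda>0$ and $U_{\rm ad}=\{u\in L^\infty(\Omega):u_a\le u\le u_b\}$, with $u_a,u_b\in C(\overline\Omega)$ and $0<u_a\le u_b$ on $\overline\Omega$. We assume $U_{\rm ad}\cap H^1(\Omega)\ne\emptyset$. The integrand is measurable in $x$ and of class $C^2$ in $y$, and $\varphi,\varphi_y,\varphi_{yy}$ are bounded on $\Omega\times[-M,M]$ for every $M$.

For $q\in[2,\infty)$, put $Y_q=H_0^1(\Omega)\cap W^{2,q}(\Omega)$. The operator $G:L^q(\Omega)\to Y_q$ is an isomorphism; see Gilbarg, Trudinger (2001, Theorem 9.15).

**Theorem 5.1.** Let $q\in[2,\infty)$.

(i) Suppose $\alpha\ge\pi/6$. The control-to-state map $S:\mathcal U\subset L^\infty(\Omega)\to Y_q$ is well defined and continuously Fréchet differentiable. On $U_{\rm ad}$ it is continuous with respect to the $L^2$-topology. Problem (5.1) has a global minimizer. For each local minimizer $(y,u)$, with $s=\|\nabla y\|^2$, there is a unique $p\in Y_q$ such that

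$$
-\Delta p-\Delta y\int_\Omega\frac{2bfp}{(u+bs)^2}\,dx=-\varphi_y(\cdot,y), \tag{5.2}
$$

and it satisfies

$$
\lambda(u,v-u)_{H^1(\Omega)}+\int_\Omega\frac{fp\,(v-u)}{(u+bs)^2}\,dx\ge0\qquad\text{for all }v\in U_{\rm ad}\cap H^1(\Omega). \tag{5.3}
$$

(ii) Suppose $\alpha<\pi/6$. There are Lipschitz bounds $0<u_a<u_b$ such that no choice of states along the segment from $u_a$ to $u_b$ is continuous in $H_0^1(\Omega)$. Some control in the interior of this segment has a state at which the linearized state operator is not injective.

*Proof.* **Step (1):** We recall the criterion for invertibility of the linearization; compare Redwan et al. (2017, Proposition 4.2). At a state $y$ of energy $s$, the linearized equation divided by $u+bs$ has the form

$$
-\Delta\delta y+\frac{2w_s}{c+s}\,(\nabla y,\nabla\delta y)=\ell. \tag{5.4}
$$

By (2.2), it is equivalent to

$$
\delta y=G\ell-2m\,G\frac{w_s}{c+s}\qquad\text{with }m\in\mathbb R,\quad m\,g'(s)=\langle w_s,\ell\rangle .
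$$

So the linearized operator $Y_q\to L^q(\Omega)$ is an isomorphism if $g'(s)\ne0$, and it has a nontrivial kernel otherwise.

**Step (2):** We prove (i), following the route of Hashemi et al. (2021). Differentiability results from Theorem 2.5, Step (1) and the implicit function theorem.

Let $u_k\to u$ in $L^2(\Omega)$ within $U_{\rm ad}$. Then also $u_k\to u$ in $L^q(\Omega)$. The energies $s_k$ of the states are bounded, and each of their accumulation points is a zero of the function $g$ belonging to $u$. By uniqueness, $s_k\to s$. Thus $f/(u_k+bs_k)\to w_s$ in $L^q(\Omega)$, and $S(u_k)\to S(u)$ in $Y_q$.

Taking $q>N$, we see that the first term in (5.1) is bounded and $L^2$-continuous on $U_{\rm ad}$. A minimizing sequence is therefore bounded in $H^1(\Omega)$. By the compact embedding into $L^2(\Omega)$ and weak lower semicontinuity of the norm, any of its weak accumulation points is a minimizer.

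Equation (5.2) is equivalent to

$$
p=-G\varphi_y-my\qquad\text{with}\quad m\,g'(s)=-2\Bigl\langle\frac{w_s}{c+s},\varphi_y\Bigr\rangle,
$$

so it has exactly one solution. The derivative $\delta y=S'(u)(v-u)$ solves (5.4) with $\ell=-f(v-u)/(u+bs)^2$. Testing (5.4) with $p$ and (5.2) with $\delta y$ gives $(\varphi_y,\delta y)=-(\ell,p)$. Hence the left-hand side of (5.3) is the derivative of the reduced objective in the feasible direction $v-u$, and it is nonnegative.

**Step (3):** We prove (ii). Take $u$, $g$, $s_1$ and $s_2$ from Theorem 3.2, and set $u_a=u$ and $u_b=u+s_2b$. Suppose that $y_t$ is a state for $u+tb$ which depends continuously on $t\in[0,s_2]$.

By (3.4), the continuous function $r(t)=t+\|\nabla y_t\|^2$ satisfies $g(r(t))=t$, so it is injective. We have $r(0)<s_1$ by (3.3), and $r(s_2)>s_2$. Hence $r$ is increasing and takes the values $s_1$ and $s_2$ at some $t_1<t_2$. This gives $g(s_1)=t_1<t_2=g(s_2)$, contrary to (3.3).

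Finally, by (3.3), $g$ attains its minimum over $[s_1,\infty)$ at some $r_*>s_1$, and $t_*=g(r_*)$ lies in $(0,s_2)$. The function $g_{t_*}$ has a multiple zero at $r_*-t_*>0$. By Step (1), the linearization at the corresponding state is not injective. $\square$

**Remark 5.2.** The controls of Section 3 may take very small and very large values. Their lower bound is not essential, since the scaling $(y,u,f)\mapsto(\mu y,\mu^2u,\mu^3f)$ preserves (1.1) and $\alpha$. Their variation does matter: if $u/b$ is constant, then $h$ is decreasing and the state is unique for every load.

Narrow control bounds alone, however, do not limit the number of states when the load is free. Let $u_a<u_b$ and $n$ be given. Choose a ball $D\subset\Omega$ and distinct numbers $c_1,\dots,c_n$ with $u_a\le bc_j\le u_b$ on $D$. Cauchy matrices are invertible, so there are real $m_j$ with

$$
\sum_{j=1}^n\frac{m_j}{c_j+i}=\Bigl(1+\frac{(-1)^i}2\Bigr)\sqrt i,\qquad i=1,\dots,n .
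$$

Partition $D$ as in Lemma 3.1, with $\theta_j=1/n$. On the $j$-th part put $u=bc_j$ and $f=nbm_j/\|\chi_D\|_*$. Outside $D$ put $u=u_a$ and $f=0$. As the partition is refined, $h(i)\to(1+(-1)^i/2)^2\,i$. The signs of $g(1),\dots,g(n)$ eventually alternate, which gives at least $n-1$ states.

## 6 Examples

### 6.1 A String with an Unloaded Gap

Let $\Omega=(-1,1)$, $\Omega_+=(-1,-d)$ and $\Omega_-=(d,1)$, where $0<d<1$. For $x\le x'$ we have $\Gamma(x,x')=\frac12(1+x)(1-x')$.

Let $\xi\in H_0^1(\Omega)$ equal $1+x$ on $[-1,-d]$ and be affine on $[-d,1]$. Then $\|\xi'\|^2=2(1-d)/(1+d)$, and for $v_\pm\in\mathcal C_\pm$,

$$
\langle v_+,v_-\rangle=\frac12\,(v_+,\xi)\,\bigl(v_-,\xi(-\,\cdot)\bigr)\le\frac{1-d}{1+d}\,\|v_+\|_*\|v_-\|_* .
$$

The constant is approached when $v_\pm$ concentrate at $\mp d$. Hence $\cos\alpha=(1-d)/(1+d)$, that is, $\tan^2(\alpha/2)=d$.

Whatever $b$ and the magnitude of the load, all controls have a unique state exactly when

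$$
d\ge\tan^2\frac\pi{12}=7-4\sqrt3\approx0.0718 .
$$

As the gap closes, (1.3) shows that $\nu$ has the exact order $d^{-1/4}\sqrt{\log(1/d)}$.

### 6.2 Loads That Change Sign Across an Interface

Suppose that, near some interior point, $f>0$ above a $C^1$ graph $x_N=\psi(x')$ and $f<0$ below it. This holds in suitable coordinates whenever a $C^1$ load has an interior zero with nonvanishing gradient.

For a small ball $D\subset\mathbb R^{N-1}$ and small $\varepsilon>0$, let $v_\pm^\varepsilon\in\mathcal C_\pm$ be $\varepsilon^{-1}$ times the indicator function of

$$
\{x'\in D,\ 0<\pm(x_N-\psi(x'))<\varepsilon\}.
$$

For $N=1$, $D$ is a point of measure one. Integration along vertical segments gives

$$
\Bigl|(v_\pm^\varepsilon,\xi)-\int_D\xi(x',\psi(x'))\,dx'\Bigr|\le(\varepsilon|D|)^{1/2}\,\|\nabla\xi\|\qquad\text{for all }\xi\in H_0^1(\Omega).
$$

Thus $v_+^\varepsilon$ and $v_-^\varepsilon$ have the same nonzero limit in $H^{-1}(\Omega)$, and $\alpha=0$. By Theorem 3.4, each such load admits smooth controls with arbitrarily many states. An instance is $f(x)=|x|^2-\delta$ on the unit ball, for any $\delta\in(0,1)$, however small.

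## References

Borwein, P.; Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Da Silva, E. D.; Santos Júnior, J. R. (2026). Infinitely many solutions for a nonhomogeneous Kirchhoff problem with vanishing coefficients and a nonnegative source. arXiv:2612.17133.

Delgado, M.; Figueiredo, G. M.; Gayte, I.; Morales-Rodrigo, C. (2017). An optimal control problem for a Kirchhoff-type equation. *ESAIM Control Optim. Calc. Var.* 23, 773–790.

Figueiredo, G. M.; Morales-Rodrigo, C.; Santos Júnior, J. R.; Suárez, A. (2014). Study of a nonlinear Kirchhoff equation with non-homogeneous material. *J. Math. Anal. Appl.* 416, 597–608.

Gilbarg, D.; Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Classics in Mathematics. Springer.

Hashemi, M.; Herzog, R.; Surowiec, T. M. (2021). Optimal control of the Kirchhoff equation. arXiv:2112.01067.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

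Redwan, C. S. Z.; Santos Júnior, J. R.; Suárez, A. (2017). Existence and uniqueness of solution for a nonhomogeneous nonlocal problem. arXiv:1701.00267.

Santos Júnior, J. R. (2026). Multiplicity for nonhomogeneous Kirchhoff equations with a prescribed source. arXiv:2612.13940.
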